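# Exact Capacity of Null-Free ISI Channels with One-Bit Output Quantization Above a Power Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite-tap Inter-Symbol Interference (ISI) channel with Gaussian noise, continuous input under an average power constraint, and one-bit output is studied without approximation. For every such channel with no spectral null, the capacity and the optimal input are determined at all powers above a finite threshold. The threshold does not depend on the block length, and it tends to zero as the ISI vanishes. Above it, the optimal input for each block length (under circular convolution) is unique and places exactly one noiseless output in each orthant. The quantized output has a Gibbs distribution with exponentially decaying interactions. In this range the capacity is real-analytic in the power, and it is the Legendre transform of a geometrically convergent series whose terms come from explicit finite systems of equations. At high power, the optimal points are within a bounded distance per sample of the minimum-energy points of Ganti, Thangaraj and Mondal.

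## I. Introduction

Receivers that sample at very high rates can often afford only one bit per sample, and at such rates the channel usually has ISI. The transmitter may still be able to produce a finely resolved waveform. The basic model for this situation is a Gaussian ISI channel with a power-constrained real input, of whose output only the signs are observed.

Without ISI, antipodal signaling is optimal [2]. With ISI, Ganti, Thangaraj and Mondal [1] left the exact capacity open. They replaced the noise by a margin constraint and solved the resulting model, which calls for a minimum-energy input for each sign sequence and a Gibbs distribution on the sequences. Later work gives capacity bounds for one-bit matrix channels [3] and achievable rates for particular signal sets [4]. Khan [5] recently showed that the capacity of a fixed one-bit matrix channel is analytic outside finitely many powers, and found the low-power optimum for almost every matrix. To our knowledge, neither the capacity of the noisy ISI channel nor its optimal input for long blocks has been determined at any positive power.

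In this work we determine both, for every channel without spectral nulls and every power above a channel-dependent threshold. The ISI may be strong, and the diagonal dominance used in [1] is not needed. The architecture proposed in [1], with one waveform for each sign sequence and a Gibbs output, turns out to be exactly optimal once the waveforms and the energy function are corrected for noise.

For a fixed block length and very high power this is easy to believe, because a block then rarely contains an error. The difficulty is to fix the power and let the block grow. A typical block then has a linear number of errors, and the transition matrix is far from the identity. That matrix also depends on $2^N$ unknown points, which must be selected from a continuum.

Once the points are known, the capacity follows from Muroga's formula for square channels [6], provided that the formula returns positive probabilities. A similar positivity condition governs Gray's critical distortion for Markov sources [7]. For finite input alphabets, Han and Marcus [8] proved high-SNR concavity of the information rate over Markov inputs of fixed order. We also borrow the Kirkwood–Salsburg and cluster expansion methods [9], the Combes–Thomas estimate [10], stabilization of Taylor coefficients with block length [11], and interpolation in a zero-free region [12]. The main new step is Lemma 4, which controls the points and the output distribution together, uniformly in the block length.

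Section II describes the model and Section III states the results. Section IV contains the estimates, Section V constructs the optimal scheme, and Section VI derives the series. Examples and concluding remarks follow in Sections VII and VIII.

## II. System Model

The channel has real taps $h=(h_0,\dots,h_{L-1})$ and frequency response $f(\omega)=\sum_k h_ke^{\mathrm ik\omega}$. It is *null-free* if $f(\omega)\ne0$ for all real $\omega$. As in [1], we use circular convolution on blocks of length $N\ge L$:
$$Y=M_hX,\qquad S_k=\operatorname{sgn}(Y_k+V_k),$$
where $M_h$ is circulant and the $V_k$ are independent standard Gaussians. Rates are in nats. Define
$$C_N(P)=\frac1N\sup_{\mathbb E\|X\|^2\le NP}I(X;S),\qquad C(P)=\lim_{N\to\infty}C_N(P).$$

For a null-free channel, the Fourier coefficients $g_n$ of $1/|f|^2$ decay exponentially. We have $\|X\|^2=Y^TG_NY$, where $G_N=(M_hM_h^T)^{-1}$ has entries $\sum_{l\in\mathbb Z} g_{j-k+lN}$. We therefore treat $Y$ as the input. Let $T_N=(g_{j-k})$ be the corresponding $N\times N$ Toeplitz matrix. The distance $d(j,k)$ between indices is cyclic when we work with $G_N$, and is $|j-k|$ when we work with $T_N$.

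Let $\Phi$ and $\varphi$ be the standard Gaussian distribution function and density, and let $H_2$ be the binary entropy. Put
$$\mu(u)=2\Phi(u)-1,\qquad \psi(u)=H_2(\Phi(u)),\qquad \ell(u)=\ln\frac{\Phi(u)}{\Phi(-u)},$$
so that $\mu'=2\varphi$ and $\psi'=-\varphi\ell$. Scalar functions act on vectors entrywise.

*The flat channel:* Without ISI the capacity is $C_{\rm flat}(P)=\ln2-\psi(\sqrt P)$ [2]. It satisfies $C_{\rm flat}'(0)=1/\pi$ and $C_{\rm flat}''<0$ [5, Lemma 9]. For a short proof, let $\iota=\varphi\ell'$ and $\eta=\varphi/(1-\Phi)$. The Gaussian hazard rate has $\eta'<1$, so $(\ln\iota)'(u)=\eta(u)-\eta(-u)-2u<0$ for $u>0$. Hence
$$2C'_{\rm flat}(u^2)=\int_0^1\iota(tu)e^{-(1-t^2)u^2/2}\,dt$$
has a negative derivative for $u>0$.

It follows that, for $0<\lambda<1/\pi$, the function $\psi(u)+\lambda u^2$ has exactly two minimizers $\pm a(\lambda)$, both nondegenerate. Also, $I(X;S)\le\sum_k\mathbb E\,C_{\rm flat}(Y_k^2)$ gives
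$$C_N(P)\le C_{\rm flat}(\|f\|_\infty^2P).\tag{1}$$

*Functions of signs:* A function $F$ on $\{\pm1\}^N$ is identified with its multilinear extension. Then $\mathbb E[F(S)\mid Y=y]=F(\mu(y))$. For a set $A$ of indices, $F_A=\partial_AF$ denotes the mixed partial derivative. The vector $b^A$ is $b$ with the signs in $A$ reversed. For a function $u$ of $b$, we write $\Delta_nu(b)=u(b^n)-u(b)$ and $\|u\|=\max_b|u(b)|$.

## III. Exact Capacity

### A. Power constraint and Gibbs distribution

For a positive definite matrix $\Lambda$, let
$$\Gamma(\Lambda)=\sup\big\{I(Y;S)-\mathbb E[Y^T\Lambda Y]\big\},$$
where the supremum is over the laws of $Y$. The power constraint with multiplier $\lambda$ corresponds to $\Lambda=\lambda G_N$. Given an energy function $F$, define
$$q(s)=\frac{e^{-F(s)}}Z,\qquad Z=\sum_se^{-F(s)},$$
$$\Psi(y)=\sum_k\psi(y_k)+y^T\Lambda y,\qquad \Theta(y)=\Psi(y)-F(\mu(y)).$$
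Expanding $I(Y;S)=H(S)-H(S\mid Y)$ gives
$$I(Y;S)-\mathbb E[Y^T\Lambda Y]=\ln Z-\mathbb E\,\Theta(Y)-D(\mathbb P_S\|q).\tag{2}$$

So $\Gamma(\Lambda)\le\ln Z$ whenever $\Theta\ge0$. We look for an $F$ such that $\Theta$ touches zero at one point $y(b)$ in each orthant $b\in\{\pm1\}^N$. The conditions $\Theta(y(b))=0$ and $\nabla\Theta(y(b))=0$ are the *contact equations*
$$F(\mu(y))=\Psi(y),\qquad 2(\Lambda y)_k=\varphi(y_k)\big[\ell(y_k)+2F_k(\mu(y))\big]\qquad\text{at each }y=y(b).\tag{3}$$
These are $(N+1)2^N$ equations in as many unknowns. For $\Lambda=\lambda I$ they are solved by a constant $F$ and $y(b)=a(\lambda)b$. The *principal solution* is the continuation of this solution along the segment from $\lambda I$ to $\Lambda$. Its existence is part of the theorems below.

### B. Optimal input and capacity

**Theorem 1.** *Every null-free finite-tap channel has a threshold $P_0(h)<\infty$ with the following property. For every $P>P_0(h)$ and every $N\ge L$, exactly one input distribution attains $C_N(P)$. It is described by the principal solution of (3) with $\Lambda=\lambda G_N$, for some $\lambda>0$.*

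1. *$Y$ takes exactly the $2^N$ values $y(b)$, one in each open orthant. Their probabilities $\pi(b)$ are the unique solution of*
$$\sum_b\pi(b)\prod_k\Phi(s_ky_k(b))=q(s),\qquad s\in\{\pm1\}^N.\tag{4}$$
2. *The output has the Gibbs distribution $q$, and $C_N(P)=\lambda P+\frac1N\ln Z$.*
3. *There are $K,c>0$, depending only on $h$ and $P$, such that for all $j\ne k$ and all $b,s$,*
$$|y_k(b^j)-y_k(b)|+|F_{jk}(s)|\le Ke^{-c\,d(j,k)}.$$

*For fixed $L$, the thresholds can be chosen so that $P_0(h)\to0$ as $h\to(1,0,\dots,0)$.*

Write $\Gamma_N(\lambda)=\Gamma(\lambda T_N)$ for $N\geq1$, and set $\Gamma_0=\Gamma_{-1}=0$.

**Theorem 2.** *For every null-free finite-tap channel there is $\lambda_0(h)>0$ with the following properties. For $0<\lambda<\lambda_0$, we have $\Gamma_N(\lambda)=\ln Z$ for the principal solution of (3) with $\Lambda=\lambda T_N$. The $N$th term of*
$$p(\lambda)=\sum_{N\ge1}\big[\Gamma_N(\lambda)-2\Gamma_{N-1}(\lambda)+\Gamma_{N-2}(\lambda)\big]\tag{5}$$
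*is at most $Ke^{-cN}$ in absolute value, with $K,c>0$ locally uniform in $\lambda$. For $P>P_0(h)$,*
$$C(P)=\min_{0<\lambda<\lambda_0}\,[\lambda P+p(\lambda)],\tag{6}$$
*and $C$ is real-analytic on $(P_0(h),\infty)$.*

In particular, at a fixed power above the threshold, $n$ digits of the capacity are determined by blocks of length $O(n)$.

## IV. Estimates for the Contact Equations

### A. Two regimes

We treat high power (H) and weak ISI (W) together. Each regime has a small parameter $\varepsilon$. All $O$ and $o$ statements in Sections IV and V refer to $\varepsilon\to0$, uniformly in $N$, the matrices, the indices and the sign vectors. The lemmas hold for all sufficiently small $\varepsilon$.

We use the weight
$$w(j,k)=e^{-\kappa d(j,k)}(1+d(j,k))^{-2}.$$
It satisfies $\sum_kw(j,k)=O(1)$ and $\sum_lw(j,l)w(l,k)=O(w(j,k))$. Matrix bounds in terms of $w$ are entrywise. In both regimes the constants $\kappa,r,R$ will satisfy
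$$(1+rR)^2=e^{\kappa/4}.\tag{7}$$

*Regime H.* Fix $\gamma>1$ and $\kappa_0>0$. Let $\mathcal G$ consist of the real symmetric $G$ with spectrum in $[1/\gamma,\gamma]$ and $|G_{jk}|\le\gamma e^{-\kappa_0d(j,k)}$.

Choose $\kappa<\kappa_0/4$ so small that, for each $k$, conjugation by $\operatorname{diag}(e^{2\kappa d(\cdot,k)})$ changes $G$ by at most $1/(2\gamma)$ in operator norm. If $J$ is diagonal with $\operatorname{Re}J\ge0$, the conjugate of $G+J$ then has Hermitian part at least $1/(2\gamma)$. Hence
$$|(G+J)^{-1}_{jk}|\le2\gamma e^{-2\kappa d(j,k)}=O(w(j,k)),\tag{8}$$
and likewise for principal submatrices.

Set $R=2$, and define $r$ by (7). For large $\delta$, put
$$\lambda=e^{-\delta^2/2},\qquad\varepsilon=\sqrt\lambda,\qquad \Omega=\{u\in\mathbb C:\ \delta-1\le\operatorname{Re}u\le\delta^2,\ |\operatorname{Im}u|\le\varepsilon\}.$$
Let $\Omega^+$ be the $1/2$-neighborhood of $\Omega$. Write $\tilde O(x)$ for $O(xe^{K\delta})$ with some constant $K$.

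*Regime W.* Fix a compact interval of values of $\lambda$ in $(0,1/\pi)$. Set $R=2/\min_\lambda\mu(a(\lambda))$ and $r=3$, and define $\kappa$ by (7). Let $\mathcal G$ consist of the real symmetric $G$ with $|G-I|\le\varepsilon^2w$. Let $\Omega$ and $\Omega^+$ be the closed discs about $a=a(\lambda)$ with radii $\varepsilon^{2/3}$ and $2\varepsilon^{2/3}$.

In both regimes, let $\mathcal L$ be the convex set of complex symmetric $\Lambda$ with $|\Lambda-\lambda G|\le\varepsilon^4w$ for some $G\in\mathcal G$. Complex matrices are needed for Theorem 2. Write $\Psi(y)=\sum_k\theta(y_k)+y^T\Lambda_0y$ as in the following table. The function bounds hold on $\Omega^+$.

| | Regime H | Regime W |
|---|---|---|
| $\theta(u)$ | $\psi(u)$ | $\psi(u)+\lambda u^2$ |
| $\Lambda_0$ | $\Lambda=O(\lambda w)$ | $\Lambda-\lambda I=O(\varepsilon^2w)$ |
| $\theta'$ | $\tilde O(\lambda)$ | $O(\varepsilon^{2/3})$ |
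| $\theta'',\theta''',\mu',\mu''$ | $\tilde O(\lambda)$ | $O(1)$ |
| $\mu=\mu_0+o(1)$ | $\mu_0=1$ | $\mu_0=\mu(a)$ |

In H, the analytic extension of $\psi$ and these bounds follow from $\Phi(-u)=\varphi(u)u^{-1}(1+O(|u|^{-2}))$. In both regimes $\mu_0R\ge2$.

Suppose that $J$ is diagonal with entries in the convex hull of $\psi''(\Omega)$, and that $E=o(\lambda)w$. Then
$$\text{every principal submatrix of }2\Lambda+J+E\text{ has inverse }O(w/\lambda).\tag{9}$$
In H, $\psi''=\varphi\,(u\ell-\ell')$ is positive for large real $u$, so $\operatorname{Re}J\ge-o(\lambda)$. Thus (9) follows from (8) and a Neumann series, and it also holds for every diagonal $J\ge0$. In W, the matrix is $\theta''(a)I+o(1)w$. The same observations show that $2\Lambda+J\succeq c\lambda I$, with $c>0$ fixed, when $\Lambda$ and $J$ are real.

Put $m(b)=\mu(y(b))$. For $\Lambda\in\mathcal L$, call a solution of (3) *regular* if, for all $b$,

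- **(R1)** $b_ky_k(b)\in\Omega$ for all $k$;
- **(R2)** $|\Delta_nm_k(b)|\le\sqrt\varepsilon\,w(n,k)$ for $k\ne n$;
- **(R3)** $|F_k(m(b))|\le\varepsilon$ for all $k$, and $|F_{jk}(m(b))|\le\varepsilon w(j,k)$ for $j\ne k$.

We show that these conditions improve themselves, so that they persist as $\Lambda$ moves.

### B. Inverting the transition matrix

Define $W$ by $(Wg)(b)=g(m(b))$. For a real solution, $W$ is the transition matrix from $b$ to $S$.

Every linear operator on functions of $b$ can be written uniquely as $(Tu)(b)=\sum_Bt_B(b)u(b^B)$. Define
$$\|T\|_*=\sum_B2^{|B|}\|t_B\|.$$
This norm is submultiplicative, $\|Tu\|\le\|T\|_*\|u\|$, and $\|\Delta_n\|_*=3$. The inverse of $W$ can be exponentially large in $N$, but conjugation by $W$ keeps derivatives bounded.

**Lemma 1.** *For a regular solution, $W$ is invertible. The operators $D_A=W\partial_AW^{-1}$ satisfy*
$$\|D_A\|_*\le R^{|A|},\qquad \|2m_nD_n+\Delta_n\|_*=o(1),\qquad \max_n\|D_nu\|=O\big(\max_n\|\Delta_nu\|\big).$$

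*Proof.* Write $(\Delta_nm)_B=\prod_{k\in B}\Delta_nm_k$. For $n\notin A$, the Taylor expansion of a multilinear function from $m(b)$ to $m(b^n)$ gives
$$(\Delta_nm_n)\,W\partial_{A\cup\{n\}}=\Delta_nW\partial_A-{\sum_B}'(\Delta_nm)_B\,W\partial_{A\cup B}.\tag{10}$$
The sum runs over the sets $B$ disjoint from $A$, other than $\emptyset$ and $\{n\}$. By (R1) and (R2),
$$\Delta_nm_n=-2\mu_0b_n+o(1),\qquad {\sum_B}'R^{|B|}\|(\Delta_nm)_B\|=O(\sqrt\varepsilon).$$

Suppose that $Wg=0$, and let $\rho=\max_AR^{-|A|}\|W\partial_Ag\|$. By (10) and $\mu_0R\ge2$, each nonempty set contributes at most $(\frac12+o(1))\rho$ to this maximum. The empty set contributes zero. So $\rho=0$ and $g=0$.

Now compose (10) with $W^{-1}$ and let $\rho=\max_AR^{-|A|}\|D_A\|_*$. Each nonempty set contributes at most $(\frac34+o(1))\rho$. The maximum is therefore attained at the empty set, and $\rho=1$.

The other two claims follow from (10) with $A=\emptyset$. For the last one, use $\|D_Bu\|\le R^{|B|-1}\max_k\|D_ku\|$ and absorb the sum into the left side. ∎

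For disjoint $A$ and $B$, the lemma gives
$$\|WF_{A\cup B}\|=\|D_BWF_A\|\le R^{|B|}\|WF_A\|.\tag{11}$$
Taylor expansion then yields
$$|F_A(m(b)+x)-F_A(m(b))|\le\|WF_A\|\Big(e^{R\sum_{l\notin A}|x_l|}-1\Big).\tag{12}$$

**Lemma 2.** *For a regular solution,*
$$F_j(z)=O(\varepsilon),\qquad F_{jk}(z)=O(\varepsilon e^{-\kappa d(j,k)/2})$$
*whenever $\|z-m(b)\|_\infty\le r$ for some $b$. These bounds also hold on $[-1,1]^N$, and at $z=\mu(y)$ whenever all $y_k\in\pm\Omega^+$.*

*Proof.* Expand $F_{jk}(z)$ about $m(b)$. Consider the term indexed by a set $B$, and let $l$ be the largest distance from $j$ to a point of $B\cup\{k\}$. Apply (11) with $A$ consisting of $j$ and that point. By (R3), the term is at most $(rR)^{|B|}\varepsilon e^{-\kappa l}$.

At most $2l$ other indices lie within distance $l$ of $j$. By (7), the whole sum is at most $\varepsilon\sum_{l\ge d(j,k)}e^{-3\kappa l/4}$. The argument for $F_j$ is the same.

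These polydiscs contain all vertices of the cube and all the stated points $\mu(y)$. Multilinearity extends the bounds from the vertices to the cube. ∎

### C. Location of the minimizers

**Lemma 3.** *Let $\Lambda\in\mathcal L$ and $F$ be real, with $F_k=O(\varepsilon)$ on $[-1,1]^N$. Let $y$ be a global minimizer of $\Theta$, or a real critical point with all $|y_k|\in\Omega$. Then*
$$\delta-\tfrac12\le|y_k|\le O(\delta)\ \text{ in H},\qquad |y_k|=a+O(\varepsilon)\ \text{ in W}.$$
*In particular, $|y_k|$ lies in $\Omega$ at distance at least $\varepsilon$ from its boundary.*

*Proof.* Consider H. At a minimizer,
$$2\Lambda_{kk}+\psi''(y_k)-\mu''(y_k)F_k\ge0.$$
Since $\psi''(0)<0$, $|y_k|$ is bounded below by a positive constant. This is also true when $|y_k|\in\Omega$. Let $b=\operatorname{sgn}y$ and
$$v_k=2(\Lambda y)_k=\varphi(y_k)[\ell(y_k)+2F_k].$$
Then, for a constant $c>0$,
$$b_kv_k\ge c\,\varphi(y_k),\qquad\text{and}\qquad |v_k|\le\lambda\ \text{ if }|y_k|\ge\delta+1.\tag{13}$$

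If $|y_k|<\delta+1$, write $v_k=-J_k(y_k-(\delta+1)b_k)$ with $J_k\ge0$. Otherwise put $J_k=0$. The vector $(2\Lambda+J)(y-(\delta+1)b)$ has entries $O(\lambda\delta)$, so (9) gives $\|y\|_\infty=O(\delta)$. Hence $v_k=O(\lambda\delta)$, and (13) gives $y_k^2\ge\delta^2-O(\ln\delta)$.

Consider W. At a critical point $\Lambda y$ has bounded entries. So $\|y\|_\infty=O(1)$, and then $\theta'(y_k)=O(\varepsilon)$. For a global minimizer, replacing $y_k$ by $a$ shows that $\theta(y_k)\le\theta(a)+O(\varepsilon)$. In either case $|y_k|=a+o(1)$. Since $\theta''(a)>0$, the bound on $\theta'(y_k)$ proves the claim. ∎

### D. Closing the estimates

**Lemma 4.** *A regular solution satisfies (R2) and (R3) with the right sides multiplied by $o(1)$.*

*Proof.* Let $\xi$ denote a quantity that is $\tilde O(\lambda)$ in H and $O(\varepsilon^{4/3})$ in W. In both regimes $\xi=o(\varepsilon)$.

*Step 1: the effect of one sign.* Let $x=\Delta_ny(b)$. For $k\ne n$, subtract the equations
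$$\psi'(y_k)+2(\Lambda y)_k=\mu'(y_k)F_k(m)$$
at $b^n$ and at $b$. The change in $\psi'(y_k)$ is $J_kx_k$, with $J$ as in (9). The change in $\mu'(y_k)$ contributes $o(\lambda)x_k$.

By (12), $F_{kl}=O(\varepsilon w(k,l))$ on the segment from $m(b)$ to $m(b^n)$. Since $\Delta_nm_l=O(w(n,l))$, the change in $F_k(m)$ is $O(\varepsilon w(n,k))$. Thus, with $E=o(\lambda)$ diagonal,
$$\sum_{l\ne n}(2\Lambda+J+E)_{kl}\,x_l=-2\Lambda_{kn}x_n+O\big(\varepsilon\sup_\Omega|\mu'|\big)\,w(n,k).$$
From (9) we obtain
$$|\Delta_ny_k|\le\zeta\,w(n,k)\quad(k\ne n),\qquad \zeta=O(\delta^2)\text{ in H},\quad\zeta=O(\varepsilon)\text{ in W}.\tag{14}$$
As $\zeta\sup_\Omega|\mu'|=o(\sqrt\varepsilon)$, this improves (R2).

*Step 2: first derivatives.* By (3), $(WF)(b)=\Psi(y(b))$. Therefore
$$\Delta_nWF=\sum_k\Delta_n\theta(y_k)+x^T\Lambda_0\,(y(b)+y(b^n)).$$
Since $\theta$ is even, the term $k=n$ is at most $\sup_\Omega|\theta'|\operatorname{diam}\Omega$. For the other terms, use (14) and the table. The total is $O(\xi)$. Lemma 1 now gives $\|WF_k\|=\|D_kWF\|=O(\xi)$.

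*Step 3: second derivatives.* Fix $b$ and $i\ne j$. In H, if $d(i,j)<\delta$, then $1/w(i,j)=\tilde O(1)$. In that case (11) and Step 2 already give $\|WF_{ij}\|=O(\xi)w(i,j)$. So in H we may assume that $d(i,j)\ge\delta$.

Complete three contact points to a parallelogram by setting $y^*=y(b^i)+y(b^j)-y(b)$. For a function $\chi$ of $y$, let
$$\square\chi=\chi(y^*)-\chi(y(b^i))-\chi(y(b^j))+\chi(y(b)).$$
We estimate the three terms of $\square(F\circ\mu)=\square\Psi-\square\Theta$.

The vector $y^*-y(b^{ij})$ equals both $\Delta_jy(b)-\Delta_jy(b^i)$ and $\Delta_iy(b)-\Delta_iy(b^j)$. By (14), its $k$th entry is at most $2\zeta\min\{w(i,k),w(j,k)\}$. Hence the segment from $y(b^{ij})$ to $y^*$ has its coordinates in $\pm\Omega^+$, and its squared length is $O(\zeta^2w(i,j))$.

By Lemma 2, the Hessian of $\Theta$ on this segment has operator norm $\tilde O(\lambda)$ in H and $O(1)$ in W. Both $\Theta$ and $\nabla\Theta$ vanish at the contact points, so
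$$\square\Theta=\Theta(y^*)=O(\xi)\,w(i,j).\tag{15}$$

Next, for $\chi=\theta$ or $\chi=\mu$,
$$\sum_k|\square\chi(y_k)|=O\Big(\zeta\sup_{\Omega^+}|\chi'|+\zeta^2\sup_{\Omega^+}|\chi''|\Big)\,w(i,j).\tag{16}$$
Indeed, for $k\ne i,j$ the term is an integral of $\chi''$ over a parallelogram with sides $\Delta_iy_k$ and $\Delta_jy_k$. For $k=i$ or $k=j$, it is a difference of two increments of $\chi$ over steps of length at most $\zeta w(i,j)$. Also, $\square(y^T\Lambda_0y)=2(\Delta_iy)^T\Lambda_0\Delta_jy$. Together with the table, these give
$$\square\Psi=O(\xi)\,w(i,j).\tag{17}$$

Finally, write $m=m(b)$, $\alpha=\Delta_im$ and $\beta=\Delta_jm$. Then $\mu(y^*)=m+\alpha+\beta+e$, where $e_k=\square\mu(y_k)$. By (12) and (16), dropping $e$ changes $F$ by $O(\varepsilon\|e\|_1)=O(\xi)w(i,j)$. What remains of $\square(F\circ\mu)$ is
$$\int_0^1\!\!\int_0^1\sum_{k\ne l}\alpha_k\beta_l\,F_{kl}(m+s\alpha+t\beta)\,ds\,dt.$$

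By (12), $F_{kl}=O(\varepsilon w(k,l))$ in this integral. Each pair $(k,l)\ne(i,j)$ gains a factor $\sqrt\varepsilon$ from (R2), so these pairs contribute $O(\varepsilon^{3/2})w(i,j)$ in total. For the pair $(i,j)$, (12) and (R2) allow us to replace $F_{ij}(m+s\alpha+t\beta)$ by $F_{ij}(m)$, with an error of the same order. With (15) and (17),
$$\alpha_i\beta_jF_{ij}(m)=O(\xi+\varepsilon^{3/2})\,w(i,j).$$
Since $|\alpha_i\beta_j|=4\mu_0^2+o(1)$, the proof is complete. ∎

## V. The Optimal Scheme

### A. Positivity of the probabilities

**Lemma 5.** *Consider a real regular solution for a real $\Lambda\in\mathcal L$. Then $\Theta\ge0$, with zeros exactly at the points $y(b)$, and the solution $\pi$ of (4) is a positive probability vector. Consequently $\Gamma(\Lambda)=\ln Z$, and the unique maximizing law is $\mathbb P(Y=y(b))=\pi(b)$.*

*Proof.* The function $\Theta$ tends to infinity with $\|y\|$. By Lemmas 2 and 3, each global minimizer lies in one of the boxes $\{y: b_ky_k\in\Omega\cap\mathbb R\text{ for all }k\}$. On such a box, the Hessian differs from $2\Lambda+\operatorname{diag}\psi''(y_k)$ by $o(\lambda)$ in operator norm. So $\Theta$ is strictly convex there, and its only critical point is $y(b)$. This proves the first claim.

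Equation (4) reads $\pi W=q$. By Lemma 1 it has a unique real solution, whose entries sum to one. Under $q$, the conditional mean of $S_n$ given the other signs is $t=-\tanh F_n$. Hence $\mathbb E_q[(S_n-t)g]=0$ for every $g$ that does not depend on $s_n$.

Take $g=\partial_nW^{-1}u$ for an arbitrary $u$. Expanding $t$ and $g$ in the centered variables $s_k-m_k(b)$ gives
$$W[(s_n-t)g]=m_nD_nu-\sum_{B\not\ni n}\Big(\prod_{k\in B}(1-m_k^2)\Big)(W\partial_Bt)\,D_{B\cup\{n\}}u.\tag{18}$$

The operators $\partial_k$ do not increase the maximum norm, and $\tanh$ is 1-Lipschitz. Lemma 2 therefore gives $\|W\partial_Bt\|=O(\varepsilon e^{-\kappa l/2})$, where $l$ is the largest distance from $n$ to $B$, and $l=0$ for empty $B$. Since $1-m_k^2\le r$, (7) shows that the sum in (18), as an operator on $u$, has $\|\cdot\|_*$ norm $O(\varepsilon)$.

The vector $\pi$ annihilates (18). By Lemma 1, it follows that $\pi\Delta_n=\pi E_n$ for an operator with $\|E_n\|_*\le1/4$. Applying this to the indicator of $b$ gives
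$$|\pi(b^n)-\pi(b)|\le\tfrac14\pi^*(b),\qquad\text{where }\pi^*(b)=\max_B2^{-|B|}|\pi(b^B)|>0.\tag{19}$$

Suppose that this maximum is attained at a nonempty $B$. Put $c=b^B$ and choose $n\in B$. The triangle inequality for Hamming distance gives $\pi^*(c)\le2^{|B|}\pi^*(b)=|\pi(c)|$. By (19), $|\pi(c^n)|\ge\frac34|\pi(c)|$. Then $B\setminus\{n\}$ gives a larger value than $B$, which is a contradiction.

So $\pi^*=|\pi|$, and (19) shows that all the $\pi(b)$ are nonzero and have the same sign. They sum to one, so they are positive. The last claim follows from (2). ∎

The maximizing law determines the points $y(b)$, and these determine $F$ by (3). Hence there is at most one real regular solution.

### B. Existence

**Lemma 6.** *There is a regular solution for every $\Lambda\in\mathcal L$, depending holomorphically on $\Lambda$ in the interior of $\mathcal L$. For real $\Lambda$ it is real, and it is the principal solution.*

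*Proof.* At a regular solution, the Jacobian of the equations $\Theta(y(b))=0$, $\nabla\Theta(y(b))=0$ with respect to $(F,y)$ is block triangular. Its diagonal blocks are $-W$ and the Hessians $\mathcal H_b=\nabla^2\Theta(y(b))$. These are invertible by Lemma 1 and (9), so the implicit function theorem applies. For fixed $N$, regular solutions form a compact set by (3), (R1) and (11).

Let $\Lambda$ be real, and move along the segment from $\lambda I$. The starting solution is regular by Lemma 3. The set of points on the segment that admit a real regular solution is closed by compactness. It is open by the implicit function theorem and Lemmas 3 and 4. So it is the whole segment. Uniqueness shows that the real solution agrees locally with the implicit branch, and hence is continuous in $\Lambda$.

For complex $\Lambda$, continue along the segment from $\operatorname{Re}\Lambda$. Denote derivatives along the segment by dots, so that $|\dot\Lambda|\le\varepsilon^4w$. Put $\dot\Theta(y)=y^T\dot\Lambda y-\dot F(\mu(y))$. Differentiating (3) gives
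$$W\dot F=y^T\dot\Lambda y,\qquad \mathcal H_b\dot y=-\nabla\dot\Theta,\qquad (\nabla\dot\Theta)_k=2(\dot\Lambda y)_k-\mu'(y_k)D_k(y^T\dot\Lambda y).\tag{20}$$
By (9), (14) and Lemma 1, $\|\dot y\|_\infty$ is $O(\varepsilon^4\delta^4/\lambda)$ in H and $O(\varepsilon^4)$ in W. Both are $o(\varepsilon)$. The margin in Lemma 3 therefore preserves (R1), and Lemma 4 preserves (R2) and (R3).

The continuation thus reaches $\Lambda$. It depends continuously on $\Lambda$, so it agrees locally with the holomorphic implicit branch. ∎

### C. Proof of Theorem 1

For a null-free channel, choose $\gamma$ and $\kappa_0$ so that the class $\mathcal G$ of regime H contains all $G_N$ and $T_N$. Lemmas 5 and 6 then apply for all $\lambda$ below some $\lambda_0(h)>0$.

Near the flat channel, a single class in regime H covers all $\lambda$ up to some $\lambda_1>0$. Given $\lambda_2\in(\lambda_1,1/\pi)$, use regime W on $[\lambda_1,\lambda_2]$. As $h\to(1,0,\dots,0)$, the function $1/(f(\omega)f(-\omega))$ tends to one uniformly on $|\operatorname{Im}\omega|\le2\kappa$. Hence $|g_n-\mathbf 1_{n=0}|\le\eta_he^{-2\kappa|n|}$ with $\eta_h\to0$. So $G_N$ and $T_N$ eventually belong to the class of regime W. We may therefore arrange that $\lambda_0(h)\to1/\pi$. Define
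$$P_0(h)=\inf\{P>0:\ C_{\rm flat}(\|f\|_\infty^2P)<\lambda_0(h)P\}.$$
This is finite. By strict concavity of $C_{\rm flat}$, it tends to zero as $h\to(1,0,\dots,0)$.

Let $P>P_0$, and let $\lambda$ be a supergradient of the concave function $C_N$ at $P$. By (1), $C_N(P)<\ln2$, while channel inversion shows that $C_N(\infty)=\ln2$. Together with (1), this gives
$$0<\lambda\le C_N(P)/P\le C_{\rm flat}(\|f\|^2_\infty P)/P<\lambda_0.\tag{21}$$

We have $\Gamma(\lambda'G_N)\ge NC_N(P)-\lambda'NP$ for all $\lambda'>0$, with equality at $\lambda$. By Lemmas 5 and 6, the left side is differentiable at $\lambda$. Its derivative is therefore $-NP$. The same comparison with the maximizing law of Lemma 5 shows that the derivative is $-\mathbb E[Y^TG_NY]$. That law thus has power $P$ and attains $C_N(P)$. Any other law attaining $C_N(P)$ also attains $\Gamma(\lambda G_N)$, so it is the same law.

Part 3 follows from (14) and Lemma 2. In H the constants are independent of $N$, because (R1) forces
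$$\delta\le1+\sqrt{\gamma P}.\tag{22}$$
This proves Theorem 1. ∎

## VI. The Capacity Series

In this section $d(j,k)=|j-k|$.

**Lemma 7.** *For the solution in Lemma 6, $Z\ne0$. On the interior of $\mathcal L$, $\ln Z$ has a holomorphic branch that is real for real $\Lambda$ and is $O(N)$.*

*Proof.* Group the monomials of $F$ by their smallest and largest index. This gives $F=F(0)+\sum_IF^I$, where $I$ runs over intervals and $F^I$ depends only on the signs in $I$. For $I=[i,j]$ with $i<j$, the term $F^I$ is $s_is_jF_{ij}$ with the variables outside $I$ set to zero. For $I=\{i\}$ it is $s_iF_i(0)$.

Put $u_I=e^{-F^I}-1$. By Lemma 2,
$$\varepsilon':=\max_k\sum_{I\ni k}\|u_I\|e^{\kappa|I|/4}=O(\varepsilon).$$
Let $z_n$ be the uniform average of $\prod_{I\subset[1,n]}(1+u_I)$, with $z_0=1$. Expand the product and separate the cluster of overlapping intervals that covers $n$. This gives
$$z_n=z_{n-1}+\sum_{l=1}^n\omega_{n,l}\,z_{n-l},\qquad|\omega_{n,l}|\le e^{-\kappa l/4}(e^{\varepsilon'l}-1).$$
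The bound holds because a cluster covering $l$ sites is a nonempty family of intervals of total length at least $l$.

Suppose that $|z_k/z_{k-1}-1|\le1-e^{-\kappa/8}$ for $k<n$. Then
$$|z_n/z_{n-1}-1|\le\sum_{l\ge1}e^{-\kappa l/8}(e^{\varepsilon'l}-1)=O(\varepsilon).$$
By induction, the supposition holds for all $n$. The required branch is
$$\ln Z=N\ln2-F(0)+\sum_n\ln(z_n/z_{n-1}),$$
and Lemma 2 gives $F(0)=\Psi(y(b))+O(\varepsilon N)=O(N)$. ∎

*Proof of Theorem 2.* The identity $\Gamma_N=\ln Z$ follows from Lemmas 5 and 6.

*Geometric convergence.* Fix $\lambda\in(0,\lambda_0)$, and let $T_N(z)=(z^{|j-k|}g_{j-k})$. For $z\in[0,1]$, this is the entrywise product of $T_N$ with a correlation matrix, so it belongs to $\mathcal G$. Since $g_n=O(e^{-2\kappa|n|})$, there are a disc about $\lambda$ and a bounded convex neighborhood $\mathcal N$ of $[0,1]$, both independent of $N$, such that $\lambda'T_N(z)$ is interior to $\mathcal L$ for $\lambda'$ in the disc and $z\in\mathcal N$.

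Let $c_N(\lambda',z)$ be the $N$th term of (5) formed with these matrices. By Lemma 7, it is holomorphic and $O(N)$. We claim that it vanishes to order at least $N-1$ at $z=0$.

Give each gap $(e,e+1)$ its own variable $z_e$, and multiply $g_{j-k}$ by the product of the variables between $j$ and $k$. Denoting principal submatrices by intervals, $c_N$ becomes
$$\Gamma_{[1,N]}-\Gamma_{[2,N]}-\Gamma_{[1,N-1]}+\Gamma_{[2,N-1]}.$$
The function $\Gamma$ is additive over block-diagonal matrices, because these describe independent parallel channels. So this expression vanishes whenever some $z_e=0$. This holds for real parameters near the origin, and hence for complex ones. Its Taylor series is therefore divisible by $z_1\cdots z_{N-1}$, which proves the claim.

Map $\mathcal N$ conformally onto the unit disc with $0\mapsto0$, and let $\varrho<1$ be the modulus of the image of $1$. The Schwarz lemma gives $c_N(\lambda',1)=O(N\varrho^{N-1})$. Thus $p$ is analytic. The partial sums of (5) are $\Gamma_N-\Gamma_{N-1}$, so $\Gamma_N/N\to p$ uniformly on the disc.

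*The capacity formula.* The absolute values of the entries of $G_N-T_N$ sum to at most $\sum_n|n||g_n|$. The optimal points for both matrices have bounded coordinates by (R1). Using each optimal law in the other problem gives $\Gamma(\lambda G_N)=\Gamma_N(\lambda)+O(1)$, locally uniformly in $\lambda$. By Section V-C,
$$C_N(P)=\min_{0<\lambda<\lambda_0}[\lambda P+\Gamma(\lambda G_N)/N].$$
By (21) and (22), the minimizers stay in a compact subset of $(0,\lambda_0)$. Letting $N\to\infty$ proves (6).

*Analyticity in the power.* The minimizer in (6) satisfies $P=-p'(\lambda)$, so it suffices to show that $p''>0$. Along a real affine path of matrices, differentiating (3) twice gives $W\ddot F=-\nabla\dot\Theta^T\mathcal H_b^{-1}\nabla\dot\Theta$. With $\Gamma=\ln Z$ and $\pi W=q$, we obtain
$$\dot\Gamma=-\mathbb E_\pi[y^T\dot\Lambda y],\qquad \ddot\Gamma=\operatorname{Var}_q(\dot F)+\mathbb E_\pi\big[\nabla\dot\Theta^T\mathcal H_b^{-1}\nabla\dot\Theta\big].\tag{23}$$

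Take $\dot\Lambda=T_N$. The last term of $(\nabla\dot\Theta)_k$ in (20) is $o(1)$ as $\varepsilon\to0$. In H this is because $\mu'=\tilde O(\lambda)$. In W it is because $\Delta_n(y^TT_Ny)=O(\varepsilon^{2/3})$. On the other hand, $\|T_Ny\|_2\ge c\sqrt N$ and $0\prec\mathcal H_b\preceq KI$. Hence $\Gamma_N''\ge c'N$ with $c'>0$, and so $p''>0$. ∎

## VII. Examples

### A. Minimum-energy precoding

For a sign sequence $b$ and a margin $\delta$, the approximate model of [1] uses the point
$$y^\circ(b)=\arg\min\{y^TG_Ny:\ b_ky_k\ge\delta\text{ for all }k\}.$$

**Corollary 1.** *For a null-free finite-tap channel and all sufficiently large $P$, let $\delta=\sqrt{2\ln(1/\lambda)}$, with $\lambda$ as in Theorem 1. Then $\delta$ is of order $\sqrt P$, and $\|y(b)-y^\circ(b)\|_\infty\le K(h)$ for all $N\ge L$ and all $b$.*

*Proof.* By (21) we are in regime H, and the first claim follows from Lemma 3. Put $x_k=b_k(y-y^\circ)_k$ and $v_k=b_k(G_N(y-y^\circ))_k$. The optimality conditions for $y^\circ$ say that $b_k(G_Ny^\circ)_k\ge0$, with equality unless $b_ky_k^\circ=\delta$.

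By (13) and Lemma 3, $v_k>\frac12$ implies $x_k<1$, and $v_k<0$ implies $x_k\ge-\frac12$. So we can always write $v_k=-J_k(x_k-c_k)+e_k$ with $J_k\ge0$, $|c_k|\le2$ and $|e_k|\le\frac12$. Then $(G_N+J)(y-y^\circ-\operatorname{diag}(b)c)$ has bounded entries, and (8) finishes the proof. ∎

### B. Zero-forcing

In the approximate model, zero-forcing is optimal for diagonally-dominant channels [1]. For the noisy channel above the threshold, it is not optimal unless $G_N$ is diagonal.

To see this, suppose that $y(b)=ab$ for all $b$, and let $G'$ be the off-diagonal part of $G_N$. The first equation in (3) gives
$$F(s)=\text{const}+\lambda(a/\mu(a))^2s^TG's.$$
The second then says that $(1-a\mu'(a)/\mu(a))(G'b)_k$ is a fixed multiple of $b_k$. But $(G'b)_k$ does not involve $b_k$, and $a\mu'(a)<\mu(a)$ by strict concavity. So $G'=0$.

### C. The two-tap channel

**Corollary 2.** *Fix $P>0$, and put $a=\sqrt P$ and $\lambda=\varphi(a)\ell(a)/(2a)$. As $t\to0$, the channel $h=(1,t)$ has capacity*
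$$C(P)=C_{\rm flat}(P)+\left[-\lambda a^2+\frac{2\lambda^2a^4}{\mu(a)^4}+\frac{4\lambda^2a^2}{\psi''(a)+2\lambda}\Big(1-\frac{a\mu'(a)}{\mu(a)}\Big)^2\right]t^2+O(t^4).$$

*Proof.* Here $g_n=(-t)^{|n|}/(1-t^2)$. By Lemma 7 and Vitali's theorem, $\Gamma_N/N$ converges with all its derivatives near $(\lambda,t=0)$. The limit is even in $t$, as can be seen by reversing the sign of every second sample. Since $p''>0$, the minimizer in (6) moves by $O(t^2)$, which changes the value by $O(t^4)$.

Let $A$ be the adjacency matrix of the path on $N$ sites, so that $\operatorname{tr}A^2=2(N-1)$. At $t=0$, both $\pi$ and $q$ are uniform, $\dot\Lambda=-\lambda A$, and $\mathcal H_b=(\psi''(a)+2\lambda)I$. From (20),
$$\dot F=-\lambda\frac{a^2}{\mu(a)^2}s^TAs,\qquad\nabla\dot\Theta=-2\lambda a\Big(1-\frac{a\mu'(a)}{\mu(a)}\Big)Ab.$$
Substituting in (23), with $\operatorname{Var}(s^TAs)=2\operatorname{tr}A^2$, gives the last two terms in the bracket. The $t^2$ term of $g_0$ gives the first. ∎

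The three terms are the power spent on inverting the channel, the gain from shaping the signs, and the gain from adapting the amplitudes. At $P=1$ they are approximately $-0.202$, $0.375$ and $0.037$.

## VIII. Concluding Remarks

For null-free finite-tap channels above a power threshold, the one-bit capacity is given by (5) and (6). For every block length it is attained by a unique input, with one waveform for each sign sequence. The constants in the proof were not tracked, so no numerical value of $P_0(h)$ is claimed.

Neither hypothesis of Theorem 1 can simply be dropped. For $h=(1,-1)$ the coordinates of $Y$ sum to zero, so the positive orthant cannot be reached. For $h=(1,t)$ with $0<t<1$ and fixed $N\ge2$, the largest singular value of $M_h$ is simple, and the optimal input at sufficiently low power is an antipodal pair [5]. Finding the smallest threshold remains open, as does the optimal input for long blocks below the threshold or with spectral nulls.
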